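\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short spectral analysis of the Taylor--Hood matrix sequences\\
in the variable viscosity Stokes problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the distribution results of Ferri, Giraudo, Loi, Kuchta and Serra-Capizzano for the $\mathbb P_2$--$\mathbb P_1$ discretization of the Stokes problem on uniform criss-cross meshes of the unit square. The viscosity is positive, continuous almost everywhere, and sampled once per triangle. The divergence block is divided by the mesh size. The proof takes the limit of the matrix entries around one point of the domain and then integrates over that point. It needs no Szeg\H{o}-type theorem, low-rank correction or approximation of the viscosity. The same argument gives the generalized locally Toeplitz structure of the zero-padded matrices and the eigenvalue distribution of the full saddle-point matrix. For bounded viscosity we also recover the localization of the eigenvalues of the stiffness block.
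\end{abstract}

\section{Introduction}

Slow incompressible flow in $\Omega=(0,1)^2$ with viscosity $\mu>0$ is governed by
\[
-\nabla\cdot(\mu\nabla u)+\nabla p=g,\quad -\nabla\cdot u=0\quad\text{in }\Omega,
\qquad u=0\quad\text{on }\partial\Omega .
\]
Divide $\Omega$ into $n^2$ equal squares and cut each square along both diagonals. Taylor--Hood $\mathbb P_2$--$\mathbb P_1$ elements on this mesh produce the saddle-point matrix
\begin{equation}\label{eq:M}
M_n=\begin{bmatrix}A_n&B_n^T\\ B_n&0\end{bmatrix},\qquad
A_n=\begin{bmatrix}A_{x,n}&0\\0&A_{x,n}\end{bmatrix},\qquad
B_n^T=\begin{bmatrix}B_{x,n}\\B_{y,n}\end{bmatrix}.
\end{equation}
As in the tables of entries in \cite{FGLKS}, the divergence block is multiplied by $n$, so that its entries are of order one.

The behaviour of Krylov solvers depends on how the whole spectrum is spread, and this motivated the analysis of Ferri, Giraudo, Loi, Kuchta and Serra-Capizzano \cite{FGLKS}. For Riemann integrable $\mu$, their main result (Section 4 of that paper) consists of three assertions.
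\begin{enumerate}
\item The eigenvalues of $\{A_{x,n}\}_n$ and $\{A_n\}_n$ are distributed as $\mu(\xx)\hat G(\theta)$, where $\hat G$ is an explicit $8\times8$ trigonometric polynomial.
\item The singular values of $\{B_n^T\}_n$ are distributed as an explicit $16\times2$ trigonometric polynomial $G(\theta)$.
\item Up to reordering, and up to $O(n)$ rows and columns, these are generalized locally Toeplitz (GLT) sequences with the corresponding symbols.
\end{enumerate}
They also localize the eigenvalues of $A_n$, and they observe the distribution of $\{M_n\}_n$ numerically.

\subsection*{Weyl distributions and earlier proofs}

Kac, Murdock and Szeg\H{o} \cite{KMS} found the eigenvalue distribution of matrices with continuously varying diagonals by computing traces of powers. Trotter \cite{Trotter} allowed Riemann integrable diagonals, and Kuijlaars and Serra-Capizzano \cite{KS} treated tridiagonal matrices with measurable ones. Bourget, Alvarez Loya and McMillen \cite[Section 2]{BAM} give an elementary account, which includes one-level block matrices. This method expands a trace over closed paths, discards the paths near the boundary, shifts the sampling points and passes to the limit in Riemann sums. It requires a uniform norm bound. Matrices that are not of the standard form are reached through separate perturbation theorems.

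A second approach starts from Tilli's locally Toeplitz sequences \cite{Tilli} and leads to the GLT theory \cite{Serra}, with its block and rectangular versions \cite{BGS,BGMS}. Finite element matrices are studied with it in \cite{BS,RST}, and in \cite{Barbarino,GaroniIntro} for integrable coefficients. The proof in \cite{FGLKS} is of this kind. It removes a low-rank term, enlarges and permutes the matrices, and approximates $\mu$ by continuous functions. It then invokes the GLT algebra, the approximation theory behind it, and two compression theorems.

Our proof keeps the polynomial test functions of \cite{KMS}, but applies them to a single diagonal block instead of the trace. We fix $\xx\in\Omega$ and look only at the cells next to $\lfloor n\xx\rfloor$. For almost every $\xx$, these cells end up far from the boundary and see an almost constant viscosity. The boundary rows, the pattern of the samples and the discontinuities of $\mu$ therefore need no analysis. Dominated convergence then gives the distribution.

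Computing a spectral distribution from the neighbourhood of a typical index is not a new idea. It is the principle of local weak convergence, introduced by Benjamini and Schramm \cite{BenSch} and applied to spectra by Bordenave and Lelarge \cite{BL}, among others. Andraus \cite{Andraus} uses it for tridiagonal random matrix models. Theorem~\ref{thm:local} below is an elementary case of this principle, and we prove it in full. Our contribution is to reduce assertions 1--3 and the distribution of $\{M_n\}_n$ to this one statement, applied to the finite element matrices as they stand.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:tools} proves the distribution theorem. Section~\ref{sec:blocks} applies it to the blocks in \eqref{eq:M} and localizes the spectrum of $A_n$. Section~\ref{sec:end} concludes. The entries of the symbols are computed in the appendices.

\section{Methodology and notation}\label{sec:notation}

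The argument has three steps:
\begin{enumerate}
\item label each unknown by a cell and a type, allowing incomplete cells at the boundary;
\item show that the limits of the entries around almost every point determine the distribution;
\item read these limits off the finite element integrals.
\end{enumerate}
Apart from standard linear algebra, we use only the Weierstrass approximation theorem and dominated convergence. Remark~\ref{rem:L1}, an extension, also uses Lebesgue points.

Put $Q=[-\pi,\pi]^2$ and $\Lambda_n=\{-1,\dots,n\}^2$. A \emph{label} is a pair $(k,r)$, made of a cell $k\in\mathbb Z^2$ and a type $r\in\{1,\dots,s\}$. The rows of a matrix $X_n$ will always be indexed by a set of labels $\mathcal I_n$ with
\begin{equation}\label{eq:labels}
\{0,\dots,n-2\}^2\times\{1,\dots,s\}\ \subset\ \mathcal I_n\ \subset\ \Lambda_n\times\{1,\dots,s\}.
\end{equation}
The columns are indexed in the same way, with $t$ types. The numbers $s,t$ are fixed, so $X_n$ has $sn^2+O(n)$ rows and $tn^2+O(n)$ columns. For a Hermitian matrix, rows and columns carry the same labels.

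For $k,l\in\mathbb Z^2$, we write $X_n[k,l]$ for the $s\times t$ block of the cells $k,l$, with zeros at missing labels. The \emph{padded matrix} is
\[
\widetilde X_n=\bigl[X_n[k,l]\bigr]_{k,l\in\Lambda_n},
\]
with the cells in lexicographic order. It is obtained by reordering $X_n$ and inserting $O(n)$ zero rows and columns. Thus $X_n=P_n^T\widetilde X_nP_n'$, where $P_n$ and $P_n'$ consist of distinct columns of identity matrices, and $P_n=P_n'$ in the Hermitian case.

\section{Spectral analysis tools}\label{sec:tools}

\subsection{Distributions and local symbols}

\begin{definition}\label{def:distr}
Let $f:\Omega\times Q\to\mathbb C^{s\times t}$ be measurable. If $X_n$ is Hermitian of order $d_n$ and $f$ is Hermitian a.e., then $\{X_n\}_n\sim_\lambda f$ means that
\begin{equation}\label{eq:distr}
\lim_{n\to\infty}\frac1{d_n}\tr F(X_n)=\frac1{4\pi^2s}\int_\Omega\int_Q\tr F(f(\xx,\theta))\dd\theta\dd\xx
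\end{equation}
for every continuous, compactly supported $F:\mathbb R\to\mathbb R$. The notation $\{X_n\}_n\sim_\sigma f$ means the same limit with the traces replaced by sums of $F$ over the singular values, $d_n$ by the smaller dimension of $X_n$, and $s$ by $\min(s,t)$.
\end{definition}

\begin{definition}\label{def:local}
Let $f(\xx,\theta)=\sum_{|j|\le R}f_j(\xx)e^{ij\cdot\theta}$, where $j\in\mathbb Z^2$ and the $s\times t$ coefficients $f_j$ are measurable. Set $f_j=0$ for $|j|>R$. We call $f$ the \emph{local symbol} of $\{X_n\}_n$ if $X_n[k,l]=0$ whenever $|k-l|>R$ and if, for a.e.\ $\xx\in\Omega$,
\begin{equation}\label{eq:local}
\lim_{n\to\infty}X_n[\kappa_n+k,\kappa_n+l]=f_{k-l}(\xx)\quad\text{for all }k,l\in\mathbb Z^2 .
\end{equation}
Here and below, $\kappa_n=\lfloor n\xx\rfloor$, taken componentwise.
\end{definition}

Since $\Omega$ is open, \eqref{eq:labels} shows that each cell $\kappa_n+k$ has all its labels for large $n$. In particular, the identity matrix has local symbol $I_s$.

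\begin{lemma}\label{lem:rules}
Let $\{X_n\}_n$ and $\{Y_n\}_n$ have local symbols $f$ and $g$. Then $\{X_n^*\}_n$, $\{\alpha X_n+\beta Y_n\}_n$ and $\{X_nY_n\}_n$ have local symbols $f^*$, $\alpha f+\beta g$ and $fg$, whenever the labels are compatible with the operation.
\end{lemma}

\begin{proof}
The first two claims are immediate. In a product the bandwidths add, and
\[
(X_nY_n)[\kappa_n+k,\kappa_n+l]=\sum_{|j-k|\le R}X_n[\kappa_n+k,\kappa_n+j]\,Y_n[\kappa_n+j,\kappa_n+l].
\]
This is a fixed finite sum. It tends to $\sum_jf_{k-j}(\xx)g_{j-l}(\xx)=(fg)_{k-l}(\xx)$.
\end{proof}

\begin{theorem}\label{thm:local}
If $\{X_n\}_n$ has local symbol $f$, then $\{X_n\}_n\sim_\sigma f$. If the $X_n$ are Hermitian, then also $\{X_n\}_n\sim_\lambda f$.
\end{theorem}

\begin{proof}
Suppose first that the $X_n$ are Hermitian. Fix a point $\xx$ where \eqref{eq:local} holds, so that $f(\xx,\cdot)$ is Hermitian. For continuous $F:\mathbb R\to\mathbb R$, put
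\[
L_{n,\xx}(F)=\tr\bigl(F(X_n)[\kappa_n,\kappa_n]\bigr),\qquad
L_\xx(F)=\frac1{4\pi^2}\int_Q\tr F(f(\xx,\theta))\dd\theta .
\]
These are positive linear functionals, and their value at $F=1$ is at most $s$. For a polynomial $p$, Lemma~\ref{lem:rules} and its proof give \eqref{eq:local} at $\xx$ for $p(X_n)$ and $p(f)$. Taking $k=l=0$, we get $L_{n,\xx}(p)\to L_\xx(p)$.

The same limit holds for every bounded continuous $F$, by the usual argument of the method of moments. Choose $\rho>\max_\theta\|f(\xx,\theta)\|$. Given $\varepsilon>0$, choose a polynomial $p$ with $|F-p|\le\varepsilon$ on $[-2\rho,2\rho]$. For a sufficiently large integer $m$,
\[
|F(\lambda)-p(\lambda)|\le q(\lambda):=\varepsilon\bigl(1+(\lambda/\rho)^{2m}\bigr)\qquad\text{for all }\lambda\in\mathbb R .
\]
Since $q$ is a polynomial and $q\le2\varepsilon$ on $[-\rho,\rho]$, positivity gives
\[
|L_{n,\xx}(F)-L_\xx(F)|\le L_{n,\xx}(q)+|L_{n,\xx}(p)-L_\xx(p)|+L_\xx(q)\longrightarrow2L_\xx(q)\le4s\varepsilon .
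\]
Hence $L_{n,\xx}(F)\to L_\xx(F)$.

Now let $\xx$ vary. The cell $\kappa_n$ takes each value in $\{0,\dots,n-1\}^2$ on a set of area $n^{-2}$, and $\Lambda_n$ has only $4n+4$ other cells. Each diagonal block of $F(X_n)$ has trace at most $s\|F\|_\infty$ in modulus. By dominated convergence,
\[
\frac1{n^2}\tr F(X_n)=\int_\Omega L_{n,\xx}(F)\dd\xx+O(1/n)\longrightarrow\int_\Omega L_\xx(F)\dd\xx .
\]
As $d_n/n^2\to s$, this is \eqref{eq:distr}.

For general $X_n$, we may assume $t\le s$ by passing to adjoints. The Hermitian sequence $\{X_n^*X_n\}_n$ has local symbol $f^*f$. The eigenvalues of $X_n^*X_n$ are the squared singular values of $X_n$, together with at most $O(n)$ further zeros. Apply the Hermitian case to the test function $\lambda\mapsto F(\sqrt{|\lambda|})$.
\end{proof}

\subsection{The GLT structure}

This subsection is needed only for assertion 3. For a scalar function $c$ on $[0,1]^2$ and an $s\times t$ function $g\in L^1(Q)$ with Fourier coefficients $g_j$, put
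\[
D_N(c)=\operatorname{diag}_{k\in\{1,\dots,N\}^2}c(k/N)I_s,\qquad T_N(g)=[g_{k-l}]_{k,l\in\{1,\dots,N\}^2}.
\]
We use the definition in \cite[Definition 2.3]{GaroniTensor}. Let $W_n$ have size $sN^2\times tN^2$, where $N=N(n)\to\infty$. Then $\{W_n\}_n\sim_{\rm GLT}f$ if there are finite sums $\sum_\nu c_{\nu,m}(\xx)g_{\nu,m}(\theta)$, with $c_{\nu,m}$ continuous a.e.\ and $g_{\nu,m}\in L^1(Q)$, such that:
\begin{itemize}
\item the sums converge to $f$ a.e.\ as $m\to\infty$;
\item for each $m$ and all large $n$, the difference $W_n-\sum_\nu D_N(c_{\nu,m})T_N(g_{\nu,m})$ is a matrix of rank at most $\varepsilon_mN^2$ plus a matrix of spectral norm at most $\varepsilon_m$, where $\varepsilon_m\to0$.
\end{itemize}

\begin{corollary}\label{cor:glt}
Suppose that $\{X_n\}_n$ has local symbol $f=\sum_\nu c_\nu(\xx)g_\nu(\theta)$, a finite sum in which each $c_\nu$ is continuous a.e.\ and each $g_\nu$ is a trigonometric polynomial. Then $\{\widetilde X_n\}_n\sim_{\rm GLT}f$.
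\end{corollary}

\begin{proof}
Take $N=n+2$, and identify $\{1,\dots,N\}^2$ with $\Lambda_n$ by translation. The matrices $D_N(c_\nu)$ and $T_N(g_\nu)$ have local symbols $c_\nu I_s$ and $g_\nu$, and $\widetilde X_n$ has the same blocks as $X_n$. By Lemma~\ref{lem:rules},
\[
Z_n=\widetilde X_n-\sum_\nu D_N(c_\nu)T_N(g_\nu)
\]
has local symbol $0$. By Theorem~\ref{thm:local}, only $o(n^2)$ singular values of $Z_n$ exceed any given $\varepsilon>0$. The singular value decomposition therefore splits $Z_n$ into a matrix of rank $o(n^2)$ and a matrix of norm at most $\varepsilon$. The definition holds with the same sum for every $m$.
\end{proof}

\section{The stiffness and divergence blocks}\label{sec:blocks}

Dilating by $n$ turns the mesh into the part in $[0,n]^2$ of one fixed triangulation of the plane, in which every unit square is cut along both diagonals. Let $\varphi_a$ and $\psi_b$ be the nodal $\mathbb P_2$ and $\mathbb P_1$ basis functions of this triangulation. The nodes can be written uniquely as $a=k+\xi_r$ and $b=k+\eta_r$, with $k\in\mathbb Z^2$ and
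\begin{gather*}
\xi_1,\dots,\xi_8=(\tfrac14,\tfrac14),\ (\tfrac14,\tfrac34),\ (\tfrac12,\tfrac12),\ (\tfrac12,1),\ (\tfrac34,\tfrac34),\ (\tfrac34,\tfrac54),\ (1,\tfrac12),\ (1,1),\\
\eta_1,\eta_2=(0,0),\ (\tfrac12,\tfrac12).
\end{gather*}
We give such a node the label $(k,r)$. The unknowns are the velocity nodes $a\in(0,n)^2$ and the pressure nodes $b\in[0,n]^2$. Both sets of labels satisfy \eqref{eq:labels}. In $A_n$, $B_n$ and $M_n$, the two velocity components have types $1,\dots,8$ and $9,\dots,16$. In $M_n$, the pressures have types $17$ and $18$.

Throughout this section, $\mu:[0,1]^2\to\mathbb R$ is positive in $\Omega$ and continuous a.e. This includes every Riemann integrable viscosity. On each triangle of the mesh of $\Omega$, let $\mu_n$ be the value of $\mu$ at one interior point of that triangle, for instance the midpoint used in \cite{FGLKS}. We abbreviate $z=e^{-i\theta_1}$ and $w=e^{-i\theta_2}$.

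\subsection{Spectral analysis of $A_n$}

The Dirichlet integral is invariant under dilation in two dimensions, so
\begin{equation}\label{eq:A}
(A_{x,n})_{a,a'}=\int\mu_n(\yy/n)\,\nabla\varphi_a\cdot\nabla\varphi_{a'}\dd\yy .
\end{equation}
Define $\hat G(\theta)=\sum_j\hat G_je^{ij\cdot\theta}$ by $(\hat G_j)_{r,r'}=\int\nabla\varphi_{j+\xi_r}\cdot\nabla\varphi_{\xi_{r'}}$. Appendix~\ref{app:A} evaluates these integrals. With $\omega=(1+z)(1+w)$, the result is
\begin{equation}\label{eq:Ghat}
\hat G=\frac13\begin{bmatrix}
16&0&-4&-4\bar w&0&0&-4\bar z&-4\bar z\bar w\\
0&16&-4&-4&0&0&-4\bar z&-4\bar z\\
-4&-4&12&0&-4&-4\bar w&0&\bar\omega\\
-4w&-4&0&16&-4&-4&0&0\\
0&0&-4&-4&16&0&-4&-4\\
0&0&-4w&-4&0&16&-4w&-4\\
-4z&-4z&0&0&-4&-4\bar w&16&0\\
-4zw&-4z&\omega&0&-4&-4&0&12
\end{bmatrix}.
\end{equation}
This agrees entry by entry with the final matrix $\hat G$ of \cite[Section 4.2]{FGLKS}.

\begin{theorem}\label{thm:A}
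If $\mu$ is positive and continuous a.e., then
\[
\{A_{x,n}\}_n\sim_{\lambda,\sigma}\mu(\xx)\hat G(\theta),\qquad
\{A_n\}_n\sim_{\lambda,\sigma}I_2\otimes\mu(\xx)\hat G(\theta).
\]
The padded sequences are GLT sequences with the same symbols.
\end{theorem}

\begin{proof}
The supports of the $\varphi_a$ have bounded diameter, so the bandwidth condition of Definition~\ref{def:local} holds. Let $\xx\in\Omega$ be a point of continuity of $\mu$, and fix $k,l$. For large $n$, translating by $\kappa_n$ in \eqref{eq:A} gives
\begin{equation}\label{eq:blowup}
\bigl(A_{x,n}[\kappa_n+k,\kappa_n+l]\bigr)_{r,r'}
=\int\mu_n\Bigl(\frac{\kappa_n+\yy}{n}\Bigr)\nabla\varphi_{k+\xi_r}\cdot\nabla\varphi_{l+\xi_{r'}}\dd\yy .
\end{equation}
The integral runs over a fixed finite set of triangles. On each of them, the first factor is a value of $\mu$ at a point within $O(1/n)$ of $\xx$. So \eqref{eq:blowup} tends to $\mu(\xx)(\hat G_{k-l})_{r,r'}$. Thus $\{A_{x,n}\}_n$ has local symbol $\mu\hat G$, and $\{A_n\}_n$ has local symbol $I_2\otimes\mu\hat G$. Apply Theorem~\ref{thm:local} and Corollary~\ref{cor:glt}.
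\end{proof}

\begin{remark}
Here $A_n$ is exactly a compression of the GLT matrix $\widetilde A_n$, which has order $16(n+2)^2$. To obtain the order $16n^2$ used in \cite{FGLKS}, keep only the cells $\{0,\dots,n-1\}^2$. The proof of Corollary~\ref{cor:glt} then applies with $N=n$. This section of $\widetilde A_n$ omits $2n$ unknowns. Assigning them to $2n$ of its zero rows writes $A_n$ as a compression plus a symmetric matrix of rank at most $4n$, which is the form given in \cite{FGLKS}.
\end{remark}

\subsection{Spectral analysis of $B_n$ and $M_n$}

After dilation, the entries of the scaled divergence block are
\[
(B_{x,n})_{a,b}=-\int\psi_b\,\partial_1\varphi_a=\int\varphi_a\,\partial_1\psi_b,\qquad
(B_{y,n})_{a,b}=\int\varphi_a\,\partial_2\psi_b .
\]
Let $G_x$ and $G_y$ be the trigonometric polynomials whose $j$th coefficients have the entries $\int\varphi_{j+\xi_r}\partial_1\psi_{\eta_{r'}}$ and $\int\varphi_{j+\xi_r}\partial_2\psi_{\eta_{r'}}$, respectively. By Appendix~\ref{app:B},
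\begin{equation}\label{eq:G}
G_x=\frac1{12}\begin{bmatrix}
z-w-2&2\\ zw-2w-1&2\\ 0&0\\ 2w(z-1)&0\\ 2zw+z-w&-2\\ w(zw+2z-1)&-2w\\ 0&2(z-1)\\ 0&0
\end{bmatrix},\quad
G_y=\frac1{12}\begin{bmatrix}
w-z-2&2\\ zw+2w-1&-2\\ 0&0\\ 0&2(w-1)\\ 2zw+w-z&-2\\ w(zw-2z-1)&2w\\ 2z(w-1)&0\\ 0&0
\end{bmatrix}.
\end{equation}
Put $G=\left[\begin{smallmatrix}G_x\\G_y\end{smallmatrix}\right]$.

\begin{theorem}\label{thm:B}
We have $\{B_{x,n}\}_n\sim_\sigma G_x$, $\{B_{y,n}\}_n\sim_\sigma G_y$ and $\{B_n^T\}_n\sim_\sigma G$. If $\mu$ is positive and continuous a.e., then
\[
\{M_n\}_n\sim_{\lambda,\sigma}
\begin{bmatrix}I_2\otimes\mu(\xx)\hat G(\theta)&G(\theta)\\ G(\theta)^*&0\end{bmatrix}.
\]
In all four cases the padded sequence is a GLT sequence with the same symbol.
\end{theorem}

\begin{proof}
The matrices $B_{x,n}$ and $B_{y,n}$ are banded, and their entries are invariant under integer translations. So \eqref{eq:local} holds for them at every $\xx\in\Omega$, with symbols $G_x$ and $G_y$. Conditions in Definition~\ref{def:local} are entrywise, so the local symbols of $B_n^T$ and $M_n$ are assembled from those of their blocks. Apply Theorem~\ref{thm:local} and Corollary~\ref{cor:glt}.
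\end{proof}

\begin{remark}
The matrices $G_x,G_y$ printed in \cite[Section 4.4]{FGLKS} are obtained from \eqref{eq:G} by dividing row 6 by $w$, exchanging rows 5 and 6, and exchanging $\theta_1$ and $\theta_2$. These operations do not change the singular value distribution. They amount to taking $\xi_5=(\frac34,\frac14)$, $\xi_6=(\frac34,\frac34)$ and listing the two cell coordinates in the opposite order. With that labelling, the same proof gives the printed matrices as GLT symbols. In the symbol of $M_n$, all blocks must use one labelling, as \eqref{eq:Ghat} and \eqref{eq:G} do.
\end{remark}

\begin{remark}\label{rem:L1}
The distribution statements of Theorems~\ref{thm:A} and \ref{thm:B} also hold for every positive $\mu\in L^1(\Omega)$, provided that the integrals are computed exactly, that is, $\mu_n=\mu$. Indeed, \eqref{eq:blowup} then differs from $\mu(\xx)(\hat G_{k-l})_{r,r'}$ by at most
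\[
Cn^2\int_{|\xx'-\xx|\le C/n}|\mu(\xx')-\mu(\xx)|\dd\xx',
\]
with $C$ independent of $n$. This tends to zero at every Lebesgue point $\xx$, hence a.e.
\end{remark}

\subsection{Localization of the eigenvalues}

Write $A_n(\mu)$ to show the dependence on the viscosity, and order eigenvalues increasingly. The comparison with $A_n(1)$ below is the monotonicity argument of \cite[Section 6]{FGLKS}. The constant $32/3$ is read from the matrix entries.

\begin{theorem}\label{thm:loc}
If $\alpha\le\mu_n\le\beta$ a.e., with $0\le\alpha\le\beta<\infty$, then for every $j$
\[
\alpha\,\lambda_j(A_n(1))\le\lambda_j(A_n(\mu))\le\beta\,\lambda_j(A_n(1)),\qquad
0<\lambda_j(A_n(\mu))<\tfrac{32}3\beta .
\]
\end{theorem}

\begin{proof}
The quadratic form of $A_n(\mu)$ is $\int_\Omega\mu_n|\nabla u_h|^2$. It is positive definite, because $\mu_n>0$ and $u_h$ vanishes on $\partial\Omega$. The min--max principle gives the first pair of inequalities.

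It remains to bound an eigenvalue $\lambda$ of $A_{x,n}(1)$. Extend an eigenvector $v$ by zero to all nodes, and let $a$ be a rightmost node at which $|v|$ is maximal. By \eqref{eq:stencil}, the moduli of the couplings of $a$ sum to $32/3$. One nonzero coupling leads to $a+(\frac14,\frac14)$, where $|v|$ is strictly smaller. The eigenvalue equation at $a$ gives $\lambda|v_a|<\frac{32}3|v_a|$.
\end{proof}

One may take $\alpha=\operatorname{ess\,inf}\mu$ and $\beta=\operatorname{ess\,sup}\mu$ if $\mu$ is bounded and the samples lie between these numbers. This holds, for example, when $\mu$ is sampled at points of continuity. A condition of this kind is implicit in \cite{FGLKS}, since changing $\mu$ at one sampling point changes $A_n$ but not the essential bounds. Appendix~\ref{app:A} shows that the eigenvalues of $\hat G$ fill $[0,32/3]$. Under this condition, therefore, the eigenvalues of the symbol have essential range $[0,\frac{32}3\operatorname{ess\,sup}\mu]$, and $A_n$ has no eigenvalue outside it.

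\section{Conclusions}\label{sec:end}

On the uniform criss-cross mesh, with positive and a.e.\ continuous viscosity, the distributions and the GLT structure of the Taylor--Hood matrices follow from the limit in \eqref{eq:blowup} and from Theorem~\ref{thm:local}. The element enters only through the periodicity and bounded support of its basis. Two matters lie outside this argument.
\begin{itemize}
\item Dominated convergence gives no rate in \eqref{eq:distr}.
\item Inverses are not banded in general, so Lemma~\ref{lem:rules} does not cover Schur complements or the preconditioners tested in \cite{FGLKS}. For these, Corollary~\ref{cor:glt} gives access to the GLT algebra.
\end{itemize}

\appendix

\section{Entries and range of the stiffness symbol}\label{app:A}

\paragraph{Entries.}
Every triangle $K$ is right isosceles. Let $\ell_0,\ell_1,\ell_2$ be its barycentric coordinates, with the right angle at vertex $0$. The local basis consists of the functions $\ell_i(2\ell_i-1)$ and $4\ell_i\ell_j$. Order the nodes as the vertices $0,1,2$ followed by the midpoints $01,02,12$. From $\int_K\ell_i=|K|/3$ and $\int_K\ell_i\ell_j=|K|(1+\delta_{ij})/12$, the element stiffness matrix is
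\[
\frac16\begin{bmatrix}
6&1&1&-4&-4&0\\
1&3&0&-4&0&0\\
1&0&3&0&-4&0\\
-4&-4&0&16&0&-8\\
-4&0&-4&0&16&-8\\
0&0&0&-8&-8&16
\end{bmatrix}.
\]
An edge lies in two triangles, the centre of a square in four, and a corner in eight. Summing over the triangles gives the couplings
\begin{equation}\label{eq:stencil}
\int\nabla\varphi_a\cdot\nabla\varphi_{a'}=
\begin{cases}
4&\text{if $a=a'$ is a vertex},\\
16/3&\text{if $a=a'$ is an edge midpoint},\\
-4/3&\text{if }a-a'=(\pm\frac14,\pm\frac14),\\
1/3&\text{if $a,a'$ are vertices and }a-a'=(\pm\frac12,\pm\frac12),\\
0&\text{otherwise},
\end{cases}
\end{equation}
where the signs are independent. The $(r,r')$ entry of $\hat G$ is the sum over $m\in\mathbb Z^2$ of $z^{m_1}w^{m_2}$ times the coupling of $\xi_r$ with $m+\xi_{r'}$. This gives \eqref{eq:Ghat}.

\paragraph{Range.}
By Theorems~\ref{thm:A} and \ref{thm:loc} with $\mu=1$, and by continuity, all eigenvalues of $\hat G(\theta)$ lie in $[0,32/3]$. We evaluate them at two points.

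At $\theta=(0,0)$, the matrix $3\hat G$ has eigenvalue $0$ on the vector of ones. It has eigenvalue $32$ on the same vector with the signs of entries $1,2,5,6$ reversed, and eigenvalue $8$ on $e_3-e_8$. On the orthogonal complement of these three vectors it equals $16I$.

At $\theta=(\pi,\pi)$, we have $\omega=0$, and the block of $3\hat G$ coupling types $1,2,5,6$ to types $3,4,7,8$ is $8$ times an orthogonal matrix. So $3\hat G$ splits into the blocks $\left[\begin{smallmatrix}16&-8\\-8&d\end{smallmatrix}\right]$ with $d=12,12,16,16$. Its eigenvalues are $14-2\sqrt{17}$, $8$, $14+2\sqrt{17}$ and $24$, each of them double.

Along a path between the two points, the ordered eigenvalues $\lambda_1,\lambda_2,\lambda_3,\lambda_7,\lambda_8$ of $3\hat G$ cover, respectively,
\[
[0,14-2\sqrt{17}],\quad[14-2\sqrt{17},8],\quad[8,16],\quad[16,24],\quad[24,32].
\]
Hence the eigenvalues of $\hat G$ fill $[0,32/3]$.

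\section{Entries of the divergence symbol}\label{app:B}

Each triangle $K$ has area $1/4$. So $\int_K\varphi_a=1/12$ if $a$ is an edge midpoint of $K$, and the integral is $0$ otherwise. Since $\nabla\psi_b$ is constant on each triangle, $\int\varphi_a\nabla\psi_b$ vanishes when $a$ is a vertex. When $a$ is a midpoint,
\[
\int\varphi_a\nabla\psi_b=\tfrac1{12}\bigl(\nabla\psi_b|_K+\nabla\psi_b|_{K'}\bigr),
\]
where $K$ and $K'$ are the two triangles containing $a$.

Consider a unit square. If $b$ is one of its corners, then on the two triangles of the square that meet $b$, the gradient $\nabla\psi_b$ is the vector $(\pm1,\pm1)$ pointing from the centre towards $b$. If $b$ is its centre, then on each of the four triangles $\nabla\psi_b$ is twice the inward unit normal to the side of the square. Summing the contributions of $a=\xi_r$ and $b=m+\eta_{r'}$ with weights $z^{m_1}w^{m_2}$ gives \eqref{eq:G}.

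\end{document}
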